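# Consistent Map-based Localization in Constant Time: The Optimal Accuracy Ratio in the Linear-Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy a consistent filter must give up, in the worst case, to localize cheaply in an imperfect map. We work in the linearized Gaussian model. The map has dimension $m$, the active state has bounded dimension, and the Jacobians are fixed in advance and involve boundedly many map variables per step. Suppose that the robot's data reduce no map variance by more than a factor $1+\kappa$. First, we show that for every $\kappa>0$ the variance of the Schmidt filter can exceed that of the full Kalman filter by a factor $\Omega(m)$. Second, we give a randomized filter with constant time per step and linear storage. At each step, with any prescribed probability, it is consistent and within a factor $(1+\varepsilon)(1+\kappa)$ of the Kalman covariance. Third, we prove that $1+\kappa$ is optimal. Any fixed improvement needs $\Omega(m^2)$ stored bits and, for filters linear in the data, $\Omega(m/\log m)$ operations per step, or $\Omega(\sqrt m/\log m)$ on planar maps. Finally, we match these time bounds up to logarithms with a filter of ratio $(1+\varepsilon)(1+\kappa^3/(3\kappa+4)^2)$.

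## I. Introduction

A pre-built map removes the drift of visual-inertial odometry, but the map has errors of its own. A filter that treats it as perfect is fast and overconfident. A Kalman filter that re-estimates all $m$ map variables is optimal and costs $O(m^2)$ per step.

Zhang, Song, Huang, Xiong and Wang [1] ask for a localization filter that has bounded error and is both consistent and efficient. They estimate the local pose together with an *augmented variable*, the transformation between the odometry frame and the map frame. They identify the ten unobservable directions of this system and preserve them within a Schmidt filter [2], which freezes the map and tracks its correlation with the robot. The cost is $O(m)$ per step and $O(m^2)$ storage.

Consistency alone does not give accuracy, since a filter that discards its measurements can be consistent. The design problem of [1] therefore contains a further question: *for a given cost, how close can a consistent filter come to the full Kalman filter?*

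We answer it for sublinear cost in the linearized model. Let $\kappa$ bound the information that the current session contains about the map, relative to the information already in the map. For example, $\kappa\le1$ when the session repeats the mapping run with the same sensors. Our conclusions are: **a)** the Schmidt filter has no bounded accuracy ratio, even with exactly correct observability; **b)** the best worst-case ratio at constant cost is $1+\kappa$, up to an arbitrarily small slack; **c)** this ratio cannot be improved until the cost reaches essentially that of the Schmidt filter, where it drops sharply.

| Filter | Time per step | Storage | Worst-case ratio |
|---|---|---|---|
| Schmidt | $O(m)$ | $O(m^2)$ | $\Omega(m)$ |
| Any deterministic filter | any | $o(m^2)$ bits | $\Omega(m)$ |
| Sec. V-B | $O(1)$ | $O(m)$ | $\le(1+\varepsilon)(1+\kappa)$ |
| Any filter | any | $o(m^2)$ bits | $\ge1+\kappa-o(1)$ |
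| Any linear filter | $o(m/\log m)$ | any | $\ge1+\kappa-o(1)$ |
| Sec. V-C | $O(m)$ | $O(m^2)$ | $\le(1+\varepsilon)\big(1+\frac{\kappa^3}{(3\kappa+4)^2}\big)$ |

The contributions, all for the model of Sec. III-B, are as follows:

- We show that moving the origin of the map frame can change the Schmidt filter's local position error from $O(1)$ to $\Omega(\sqrt m)$ on identical data.
- We give a constant-time filter that is consistent and accurate with high probability. It allows an arbitrary map covariance and needs no stability or observability assumption.
- We prove matching lower bounds without any complexity-theoretic conjecture.
- We improve on $1+\kappa$ in time within logarithmic factors of these bounds, on both general and planar maps.

## II. Related works

### A. Consistent localization in an imperfect map

The Schmidt filter is the basis of [1], [3]–[5]. DuToit et al. [3] replace the dense map covariance by a sparse Cholesky factor, at a cost per update between linear and quadratic.

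The closest estimator to ours is RISE, by Ke, Wu and Roumeliotis [6]. It updates recent states in constant time with the older ones held fixed, and it maintains a consistent information factor. Its authors observe that little is lost when the fixed states are precise. The marginal pose covariance is implicit in the factor, and extracting it requires a solve involving the map. To our knowledge, these works do not bound the ratio to the Kalman covariance.

### B. Reduced-cost filters and sampled covariances

Separating a Kalman filter into a bias-free filter and a bias correction is due to Friedland [7]. Evaluating the true covariance of a filter that ignores uncertain parameters is consider covariance analysis [8]. Representing covariances by samples, and regressing on those samples, comes from ensemble filtering [9]. Spielman and Srivastava [10] use the same device for effective resistances.

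We combine these ideas with Chebyshev approximation, postponed updates [11] and nested dissection [12]. Our contribution is the resulting guarantee and its optimality. Tree methods [13] are fast when the map has small separators, and low-rank methods [14], [15] have at least linear cost.

### C. Lower bounds

Andoni et al. [16] show that sketching a quadratic form for all queries can need quadratic space, whereas sketching it for each fixed query is much cheaper. Theorem 11 is a filtering version of this separation. Counting parameters of linear programs is also classical [17]. Theorem 10 uses it to rule out even a small correlation with the optimal correction, which identifies the constant $1+\kappa$.

## III. Preliminary and problem statement

### A. Theoretical background and preliminaries

We use three published facts.

**Gaussian sample covariance [18]:** Let $\hat M$ be the empirical second-moment matrix of $k$ independent $\mathcal N(0,M)$ vectors in $\mathbb R^D$. If $0<\gamma<1$ and $\gamma\sqrt k\ge\sqrt D+\sqrt{2\ln(2/\delta)}$, then with probability at least $1-\delta$,
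$$(1-\gamma)^2M\preceq\hat M\preceq(1+\gamma)^2M.\tag{1}$$

**Sign patterns [19], [20]:** A list of $N$ real polynomials of degree at most $D\ge1$ in $v\le N$ variables takes at most $(8eDN/v)^v$ sign patterns in $\{-,0,+\}^N$.

**Planar separators [21]:** Every planar graph on $n$ vertices has a set of $O(\sqrt n)$ vertices whose removal leaves two nonadjacent parts, each of size at most $2n/3$.

### B. Map-based localization problem

Let $\mu\sim\mathcal N(0,\Sigma)$ in $\mathbb R^m$ be the error of the map. Let $x_t$ be the deviation of the active state from a nominal trajectory. It can contain the inertial state, a sliding window and the augmented variable. The linearized system is
$$x_0=D_0\mu+w_0,\qquad x_t=F_tx_{t-1}+D_t\mu+w_t,\qquad y_t=H_tx_t+G_t\mu+v_t.\tag{2}$$
Here $w_t\sim\mathcal N(0,Q_t)$ and $v_t\sim\mathcal N(0,R_t)$ with $R_t\succ0$. All noises and $\mu$ are independent, and $y_t$ may be empty. The term $D_t\mu$ describes variables initialized from the map, such as the augmented variable.

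The sequence of matrices in (2) is a *session*. It is arbitrary but fixed in advance, and it is revealed one step at a time. The dimensions of $x_t$ and $y_t$, and the numbers of nonzero columns of $D_t$ and $G_t$, are at most a constant $d\ge2$.

A map is *planar* if $\Sigma\succ0$ and its coordinates form blocks of size at most $d$ such that the nonzero off-diagonal blocks of $\Sigma^{-1}$ form a planar graph.

**Definition 1.** A session has *information ratio at most $\kappa$* if $\Sigma\preceq(1+\kappa)\operatorname{Cov}(\mu\mid y_{1:t})$ for all $t$.

A filter may preprocess $\Sigma$ offline and may use a random seed. Online it outputs an estimate $\hat x_t$ and a covariance $\hat P_t$, the latter not depending on the measured values. Write
$$P_t=\mathbb E\big[(x_t-\hat x_t)(x_t-\hat x_t)^\top\mid\text{seed}\big],\qquad P_t^*=\operatorname{Cov}(x_t\mid y_{1:t}).$$
Thus $P_t^*\preceq P_t$, and $P_t^*$ is the covariance of the full Kalman filter.

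**Definition 2.** Fix $0<\delta\le1/2$. A filter *attains ratio $\rho$* on a class of maps and sessions if, for each member and each $t$, with probability at least $1-\delta$ over the seed,
$$P_t\preceq\hat P_t\preceq\rho P_t^*.$$

The first inequality is consistency. The second bounds the loss in every direction, including the local pose, the augmented variable and the pose in the map frame. We count real arithmetic operations, square roots and Gaussian draws. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d,\kappa,\varepsilon,\delta$.

Put $\rho_p(\kappa)=\coth^2\!\big((2p+1)\operatorname{arsinh}\kappa^{-1/2}\big)$, so that
$$\rho_0=1+\kappa,\qquad\rho_1=1+\frac{\kappa^3}{(3\kappa+4)^2},\qquad\rho_2=1+\frac{\kappa^5}{(5\kappa^2+20\kappa+16)^2}.$$

**Theorem 3 (Main result).** Fix $\kappa>0$ and $0<\varepsilon<1$, and consider sessions with information ratio at most $\kappa$.

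1. Ratio $(1+\varepsilon)(1+\kappa)$ is attained with $O(1)$ operations per step and $O(m)$ stored numbers.
2. Attaining ratio $1+(1-\varepsilon)\kappa$ on all maps needs $\Omega(m^2)$ stored bits. For a linear filter (Sec. VI) it needs $\Omega(m/\log m)$ operations per step, and $\Omega(\sqrt m/\log m)$ if only planar maps are considered.
3. Ratio $(1+\varepsilon)\rho_1$ is attained with $O(m)$ operations at step $t$, and with $O(\sqrt m\log(t+1))$ on planar maps. Ratio $(1+\varepsilon)\rho_2$ is attained with $O(m+t)$.

Parts 1 and 3 are proved in Sec. V, and part 2 in Sec. VI. We always have $\rho_1<1+\kappa/9$. The values $(\rho_0,\rho_1,\rho_2)$ are about $(2,\,1.02,\,1.0006)$ at $\kappa=1$ and $(11,\,1.87,\,1.20)$ at $\kappa=10$.

## IV. Accuracy analysis of filters with a frozen map

### A. The perfect-map filter on an imperfect map

Run the Kalman filter designed for $\mu=0$. Let $K_t$, $S_t$ and $P_t^0$ be its gain, innovation covariance and nominal error covariance. Starting from $\hat x_0^0=0$, its estimate and whitened innovation are
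$$\hat x_t^0=F_t\hat x_{t-1}^0+K_t(y_t-H_tF_t\hat x_{t-1}^0),\qquad z_t=S_t^{-1/2}(y_t-H_tF_t\hat x_{t-1}^0).$$
With $E_t=H_tD_t+G_t$ and $B_0=D_0$, define
$$B_t=(I-K_tH_t)F_tB_{t-1}+D_t-K_tE_t,\qquad A_t=S_t^{-1/2}(H_tF_tB_{t-1}+E_t),\tag{3}$$
and put $J_t=\sum_{s\le t}A_s^\top A_s$ and $\eta_t=\sum_{s\le t}A_s^\top z_s$.

**Lemma 4 (Friedland's decomposition [7]).** We have
$$x_t-\hat x_t^0=B_t\mu+e_t^0,\qquad z_s=A_s\mu+n_s\quad(s\le t),$$
where $\mu$, $e_t^0\sim\mathcal N(0,P_t^0)$ and the standard normal vectors $n_1,\dots,n_t$ are independent. Write $\Sigma=LL^\top$ with $L$ of full column rank, and let $\tilde J_t=L^\top J_tL$. Then
$$P_t^*=P_t^0+B_tL(I+\tilde J_t)^{-1}L^\top B_t^\top.\tag{4}$$
The information ratio is at most $\kappa$ exactly when $\tilde J_t\preceq\kappa I$ for all $t$.

*Proof.* Let $e_t^0$ and $n_s$ be the error and innovations obtained when $\mu=0$. They are functions of the noises alone, and their joint law is the usual Kalman one. By linearity, the coefficients of $\mu$ obey (3).

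The sequences $z_{1:t}$ and $y_{1:t}$ determine each other, so $\operatorname{Cov}(\mu\mid y_{1:t})=L(I+\tilde J_t)^{-1}L^\top$. This proves the last claim. It also proves (4), because $e_t^0$ is independent of $(\mu,z_{1:t})$. ∎

Define $\phi_t^{(l)}=B_t\Sigma(J_t\Sigma)^l\eta_t$.

**Theorem 5 (Accuracy with $p$ corrections).** Suppose the information ratio is at most $\kappa>0$. For every $p\ge0$ there are scalars $f_0,\dots,f_{p-1}$ such that $\hat x_t^0+\sum_{l<p}f_l\phi_t^{(l)}$ has error covariance at most $\rho_p(\kappa)P_t^*$. In particular, the true error covariance of $\hat x_t^0$ is at most $(1+\kappa)P_t^*$.

*Proof.* See Appendix A. ∎

### B. Change of the map frame

The six unobservable directions that [1] attributes to the map are its rigid motions. In (2), such directions are matrices $N,N_t$ with
$$N_0=D_0N,\qquad N_t=F_tN_{t-1}+D_tN,\qquad H_tN_t+G_tN=0.$$
Anchoring the map frame at another keyframe replaces $\mu$ by $\mu+N\Lambda\mu$ for some matrix $\Lambda$. A quantity $c^\top x_t$ with $c^\top N_t=0$, such as a coordinate of the local pose, is unaffected.

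**Lemma 6.** This replacement changes neither the information ratio nor, when $c^\top N_t=0$, the error $c^\top(x_t-\hat x_t^0)$ or the variance $c^\top P_t^*c$.

*Proof.* Induction in (3) gives $A_tN=0$ and $B_tN=N_t$. Hence the data, every $A_s\mu$ and $c^\top B_t\mu$ are unchanged. The largest eigenvalue of $\tilde J_t$ equals that of $\operatorname{Cov}(A_1\mu,\dots,A_t\mu)$, so it is unchanged too. ∎

### C. The Schmidt filter

The Schmidt filter forms the residual $r_t=y_t-H_tF_t\hat x_{t-1}$ and applies the gain that minimizes the true covariance after this one step. Equivalently, it subtracts from each coordinate of the predicted error its orthogonal projection onto $r_t$.

Consider the augmented system of [1] in one dimension. A corridor has keyframes $0,\dots,n$, and the map increments $\Delta_i=\mu_{i-1}-\mu_i$ are independent standard normals. The robot drives to the far end and back, matching keyframe $i(t)=\min(t,2n-t)$ at time $t\le2n$. Its state consists of the local position $u_t$ and the constant augmented variable $g$, initialized from the first match:
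$$u_0=0,\quad g=\mu_0-v_0,\quad u_t=u_{t-1}+w_t,\quad y_t=u_t+g-\mu_{i(t)}+v_t.\tag{5}$$
Take $\operatorname{Var}v_t=1$ and $\operatorname{Var}w_t=q$.

**Theorem 7 (Unbounded loss of the Schmidt filter).** Let $q\ge9$ and $n\ge3$. Session (5) has information ratio at most $2/q$. The root mean squared error in the final local position $u_{2n}$ is:

- at most $\sqrt2$ for the Kalman filter, in any map frame;
- at most $2$ for the Schmidt filter if the map is anchored by $\mu_0=0$;
- at least $\frac1{11}\sqrt{n/q}-3$ for the Schmidt filter if the map is anchored by $\mu_n=0$.

*Proof.* See Appendix B. ∎

### D. Intuitive explanation

Along the corridor, odometry reveals a small part of the map's drift. The Schmidt filter uses this information to correct $g$, but it cannot correct keyframe $0$. When the robot returns, its position in the map follows the uncorrected keyframe. The whole correction of $g$ then appears as an error in the local position.

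The system is linear, so there is no Jacobian error, and the filter reports its large covariance correctly. The loss comes from correcting only one of two strongly correlated quantities. The perfect-map filter makes no such correction, and the two errors cancel.

## V. The replica filter

### A. Filter design

We keep the perfect-map recursion and apply corrections only at the output. A *feature* $\phi_t\in\mathbb R^\ell$ is any linear function of $y_{1:t}$ whose coefficients do not depend on the seed. We allow $\ell=0$. Set
$$k=\Big\lceil36\,\varepsilon^{-2}\big(\sqrt{d+\ell}+\sqrt{2\ln(2/\delta)}\big)^2\Big\rceil.$$

**Algorithm 1 (Replica filter).**

*Offline:* Draw independent $\mu^1,\dots,\mu^k\sim\mathcal N(0,\Sigma)$ and store them with the map.

*At step $t$:*

1. Update $\hat x_t^0$ and $\phi_t$ from the real measurement.
2. For each $j$, advance a simulation of (2) with map error $\mu^j$ and fresh noises. Process its measurement as in step 1. This gives its perfect-map error $e_t^j$ and its feature $\phi_t^j$.
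3. Form the empirical second-moment matrix $\hat M$ of the vectors $(e_t^j,\phi_t^j)$, and put $\hat C=\hat M_{e\phi}\hat M_{\phi\phi}^{+}$.
4. Return $\hat x_t=\hat x_t^0+\hat C\phi_t$ and $\hat P_t=(1-\varepsilon/6)^{-2}(\hat M_{ee}-\hat C\hat M_{\phi e})$.

Each offline sample costs one triangular solve with the Cholesky factor of the mapping problem. The outputs are never fed back, so the replicas remain independent for all time.

**Theorem 8.** Let $P(C)$ be the error covariance of $\hat x_t^0+C\phi_t$. For each $t$, with probability at least $1-\delta$,
$$P_t\preceq\hat P_t\preceq(1+\varepsilon)P(C)\quad\text{for every matrix }C.$$

*Proof.* The vectors $(e_t^j,\phi_t^j)$ are independent copies of the centered Gaussian vector $(x_t-\hat x_t^0,\phi_t)$, and they are independent of it. Let $M$ be its covariance, and suppose that (1) holds with $\gamma=\varepsilon/6$.

We have $P(C)=[I,-C]M[I,-C]^\top$ and $P_t=P(\hat C)$. Define $\Pi(C)$ in the same way from $\hat M$. Completing the square gives
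$$\Pi(C)=\Pi(\hat C)+(C-\hat C)\hat M_{\phi\phi}(C-\hat C)^\top,\qquad\hat P_t=(1-\gamma)^{-2}\Pi(\hat C).$$
Therefore
$$P(\hat C)\preceq\hat P_t\preceq(1-\gamma)^{-2}\Pi(C)\preceq\Big(\frac{1+\gamma}{1-\gamma}\Big)^2P(C)\preceq(1+\varepsilon)P(C).\qquad∎$$

Replacing $\delta$ by $\delta/T$ gives the guarantee at $T$ steps simultaneously, with $k=O(\log T)$.

### B. Constant time

Take $\ell=0$. A step reads at most $2d$ coordinates of each replica and costs $O(kd^2+d^3)$. The stored uncertainty consists of $km$ numbers. Theorem 8 and Theorem 5 with $p=0$ prove Theorem 3(1). The filter does not need to know $\kappa$.

**Additional features:** The feature may contain a fixed window of innovations, or the differences between $\hat x_t^0$ and the estimates of finitely many filters with inflated noise. The cost stays constant and Theorem 3(1) still holds. By Theorem 8, the result is also within $1+\varepsilon$ of the best of those filters.

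**Finite precision:** Suppose $\Sigma\succ0$. Rounding each replica by a vector of $\Sigma^{-1}$-norm at most $\gamma'$ moves the normalized singular values behind (1) by at most $\gamma'$. After a constant-factor increase of $k$, it therefore suffices to store $O(\log m+\log\operatorname{cond}\Sigma)$ bits per number.

### C. Improving on $1+\kappa$

**Lemma 9 (Complexity analysis).**

1. Given $\Sigma$, the feature $\phi_t^{(0)}$ costs $O(m)$ operations at step $t$, and $\phi_t^{(1)}$ costs $O(m+t)$.
2. Given a square factor $\Sigma=LL^\top$ with at most $h$ nonzero entries per row, $\phi_t^{(0)}$ costs $O(h\log(t+1))$ operations and $O(hm+t)$ storage.
3. Planar maps have such a factor with $h=O(\sqrt m)$.

*Proof.* See Appendix C. ∎

Run Algorithm 1 with $\phi_t=\phi_t^{(0)}$ or $\phi_t=(\phi_t^{(0)},\phi_t^{(1)})$. Theorems 5 and 8 then prove Theorem 3(3).

At cost $O(m)$ we can also include the Schmidt estimate minus $\hat x_t^0$ as a feature. The filter then keeps its ratio and is within $1+\varepsilon$ of the Schmidt covariance on every session. For a map with independent keyframe errors, $h=O(1)$, so ratio $(1+\varepsilon)\rho_1$ costs only $O(\log(t+1))$ per step.

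## VI. Lower bounds on storage and computation

A filter *stores $\mathcal S$ bits* if its online stage depends on the map only through an $\mathcal S$-bit summary. The seed is free, and online computation is unrestricted.

A filter is *linear with cost $\tau$* if, for each map, session and seed, its estimates up to time $t$ are produced by at most $\tau t$ instructions $r\leftarrow ar'+br''$. The operands $r',r''$ are measured values or earlier results. The real coefficients $a,b$ may depend arbitrarily on the map, the entire session and the seed, and computing them is free. This class includes Kalman and information filters and the filters of Sec. V.

### A. A family of planar maps

Let $U\in\{\pm1\}^{n\times n}$ have rows $U_j$, and set $U_{0i}=0$. Place keyframes on the grid $0\le j,i\le n$, with position errors $(a_{ji},b_{ji})$ and anchor $a_{00}=b_{00}=0$. Define the map by making the following variables independent centered Gaussians:

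- $\alpha_i=a_{0i}-a_{0,i-1}$, with variance $1$;
- $a_{ji}-a_{j-1,i}$, $\ b_{j0}-b_{j-1,0}$ and $b_{ji}-b_{j,i-1}-U_{ji}(a_{ji}-a_{j,i-1})$, with variance $1/(10n^2)$.

These variables determine the errors by a triangular system, and each involves two adjacent keyframes. The map is thus planar, with $m=2n^2+4n$. Geometrically, it is a linearized network of bearings along the directions $(0,1)$ and $(1,U_{ji})$, with lengths measured along two sides.

Summing along row $j\ge1$ gives
$$\beta_j:=b_{jn}=U_j\cdot\alpha+\zeta_j,\qquad\operatorname{Var}\zeta_j\le\frac{2n+4n(n+1)}{10n^2}\le1,\tag{6}$$
with $\zeta_j$ independent of $\alpha$. Indeed, $\zeta_j$ contains at most $2n$ small noises with coefficient $1$, and at most $n(n+1)$ with coefficients bounded by $2$.

The *reduced map* keeps only $a_{01},\dots,a_{0n}$ and $\beta_1,\dots,\beta_n$. It has $m=2n$ and a condition number polynomial in $n$.

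### B. Optimality of the ratio $1+\kappa$

**Theorem 10.** Let $\kappa>0$, $0<\varepsilon<1$ and $n\ge2(1+\kappa)/\varepsilon$. There is one session of length $2n$, with information ratio $\kappa$ for every $U$, such that any filter attaining ratio $1+(1-\varepsilon)\kappa$ for all $U$ satisfies:

1. It stores at least $\varepsilon n^2/12-n/2$ bits.
2. If it is linear, its cost is $\Omega(n/\log n)$.

This holds both for the planar maps and for the reduced maps.

*Proof.* See Appendix D. ∎

Substituting the two values of $m$, and padding with unused variables, proves Theorem 3(2).

Any recursion of the Schmidt form is linear with cost $O(1)$, however its gains are computed. So no choice of gains takes it below $1+\kappa$. Since $\kappa$ is arbitrary, no constant-cost linear filter has a bounded ratio over all sessions, even on planar maps.

### C. Necessity of randomization

**Theorem 11.** A deterministic filter that attains ratio $m/2$ on all reduced maps, for all sessions with information ratio $0$, stores at least $m^2/23$ bits.

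*Proof.* Fix $U$ and $j$. Use the session without measurements given by $x_0=0$, $x_t=x_{t-1}-U_{jt}\alpha_t$ for $t\le n$, and $x_{n+1}=x_n+\beta_j$. By (6), $P_{n+1}^*\le1$ on map $U$, while $P_{n+1}^*\ge|U_j'-U_j|^2$ on map $U'$.

If $U$ and $U'$ have the same summary, the filter reports the same variance on both. Hence $|U'_j-U_j|^2\le m/2=n$ for every $j$, and corresponding rows differ in at most $n/4$ places. By Hoeffding's inequality, at most a fraction $e^{-n^2/8}$ of all $U'$ have this property. Thus $\mathcal S\ln2\ge n^2/8$. ∎

In particular, no deterministic block-diagonal, sparse or low-rank summary of subquadratic size can replace the samples on all maps.

## VII. Discussion

**Size of $\kappa$:** Suppose the map was optimized from data that include $N$ runs with the same Jacobians and noise levels as the session. Then $\Sigma^{-1}\succeq NJ_t$ after anchoring, so $\kappa\le1/N$. On the other hand, $\kappa$ is large when the session closes a loop that the map missed, or when its sensors are much better than the map. The bounds are then weak. Theorem 10 shows that this is unavoidable for cheap filters in the worst case.

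**Several robots:** Suppose robots with independent noises share a map and do not observe each other. Their joint perfect-map filter decouples. Each can run Sec. V-B with the same map samples, and any two obtain their joint covariance by exchanging $k$ error vectors. Theorem 5 does not use the bound on $d$. The guarantee therefore holds against the centralized Kalman filter, with the information ratio of the whole team.

**Limitations:** Our theorems concern (2). They do not cover linearization error, wrong matches, or routes chosen from the measured data. In [1] the perfect-map filters fail on large outdoor sequences, where these effects may be present and $\kappa$ is unknown. We report no experiments and make no prediction for those sequences. The constant in $k$ is not optimized.

## VIII. Conclusion

In the linear-Gaussian model, a randomized filter can be consistent with respect to an imperfect map in constant time and linear storage. Its worst-case loss is $1+\kappa$, up to an arbitrarily small slack. A smaller loss needs quadratic storage and, for linear filters, nearly linear time. The Schmidt filter spends those resources and still has unbounded loss, whereas an output correction of the same order of cost comes arbitrarily close to $1+\kappa^3/(3\kappa+4)^2$. It remains open whether ratio $1+\varepsilon$ is attainable in nearly linear total time per step for every dense map and every fixed $\kappa$.

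## Appendix A. Proof of Theorem 5

Drop the index $t$. Write $\mu=L\xi$ with $\xi$ standard normal, and let $f(\lambda)=\sum_{l<p}f_l\lambda^l$. The correction is $BLf(\tilde J)L^\top\eta$. By Lemma 4, $L^\top\eta=\tilde J\xi+\nu$, where $\nu\sim\mathcal N(0,\tilde J)$ is independent of $\xi$ and $e^0$. The error covariance is therefore
$$P^0+BL\big[(I-\tilde Jf(\tilde J))^2+\tilde Jf(\tilde J)^2\big]L^\top B^\top.$$
With $\psi(\lambda)=1-(1+\lambda)f(\lambda)$, expansion gives
$$(1-\lambda f)^2+\lambda f^2=\frac{1+\lambda\psi(\lambda)^2}{1+\lambda}.$$
By (4), it suffices to find $\psi$ of degree at most $p$ with $\psi(-1)=1$ and $\lambda\psi(\lambda)^2\le\rho_p-1$ on $[0,\kappa]$.

Write the Chebyshev polynomial as $T_{2p+1}(x)=x\,\pi(x^2)$, and take $\psi(\lambda)=\pi(\lambda/\kappa)/\pi(-1/\kappa)$. Let $\sinh a=\kappa^{-1/2}$. Then
$$\kappa^{-1/2}|\pi(-1/\kappa)|=|T_{2p+1}(\mathrm i\sinh a)|=\sinh((2p+1)a).$$
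Hence, on $[0,\kappa]$,
$$\lambda\psi(\lambda)^2=\frac{T_{2p+1}(\sqrt{\lambda/\kappa})^2}{\sinh^2((2p+1)a)}\le\frac1{\sinh^2((2p+1)a)}=\rho_p-1.\qquad∎$$

## Appendix B. Proof of Theorem 7

Write $\langle X,Y\rangle=\mathbb E[XY]$ and $T=2n$. With $y_0=0$, put
$$\xi_t=y_t-y_{t-1}=w_t+\mu_{i(t-1)}-\mu_{i(t)}+v_t-v_{t-1}.$$

**Information ratio and Kalman error:** Each $\xi_t$ contains one increment $\pm\Delta_i$, and each increment occurs twice. The remaining noise vector has covariance at least $qI$. The information about $\Delta$ is thus at most $(2/q)I$. Also $y_T=u_T-v_0+v_T$, which gives the Kalman bound.

**Position in the map frame:** Let $\hat s_t=\hat u_t+\hat g_t$ be the Schmidt estimate of $u_t+g$. Then $r_t=y_t-\hat s_{t-1}$, and $y_t-\hat s_t=\gamma_tr_t$ for a scalar $\gamma_t$. With $\gamma_0r_0=0$,
$$r_t=\xi_t+\gamma_{t-1}r_{t-1},\qquad u_t+g-\hat s_t=\mu_{i(t)}-v_t+\gamma_tr_t.\tag{7}$$
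The last expression is orthogonal to $r_t$, and $\langle v_t,r_t\rangle=1$. So
$$\gamma_t\|r_t\|^2=1-\langle\mu_{i(t)},r_t\rangle.$$
For either anchor, $|\langle\mu_i,\xi_s\rangle|\le1$. If $|\gamma_s|\le1/3$ for all $s<t$, then (7) gives $|\langle\mu_{i(t)},r_t\rangle|\le3/2$. Since $\|r_t\|^2\ge q\ge9$, induction yields
$$|\gamma_t|\le\tfrac13,\qquad\|\gamma_tr_t\|\le1,\qquad\|r_t\|^2\le(\sqrt{q+3}+1)^2\le3q.\tag{8}$$

The error $\tilde g_t=g-\hat g_t$ satisfies $\tilde g_t=\tilde g_{t-1}-\lambda_tr_t$, where $\lambda_t=\langle\tilde g_{t-1},r_t\rangle/\|r_t\|^2$. Its norm never increases.

**Anchor $\mu_0=0$:** Here $\|\tilde g_T\|\le\|g\|=1$. By (7), the error of $\hat s_T$ is the component of $-v_T$ orthogonal to $r_T$, so its norm is at most $1$. The local error is the difference of these two errors and has norm at most $2$.

**Anchor $\mu_n=0$:** Here $g=\sum_i\Delta_i-v_0$. Thus $\langle g,\xi_t\rangle$ equals $2$ for $t=1$, equals $1$ for $2\le t\le n$, and equals $-1$ afterwards. In particular $\langle\tilde g_0,r_1\rangle=2$.

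Let $2\le t\le n$. Then $\langle r_{t-1},\xi_t\rangle=-1$, and $\langle r_s,\xi_t\rangle=0$ for $s<t-1$. Since $\tilde g_{t-1}\perp r_{t-1}$,
$$\langle\tilde g_{t-1},r_t\rangle=\langle\tilde g_{t-1},\xi_t\rangle=1+\lambda_{t-1}.$$
By induction $\lambda_t>0$ for $t\le n$. By (8), each of the first $n$ steps lowers $\|\tilde g_t\|^2$ by at least $1/(3q)$. Consequently
$$2\langle g,\hat g_T\rangle\ge\|g\|^2-\|\tilde g_T\|^2\ge\frac n{3q}.$$
Write $\hat g_T=\sum_tc_t\xi_t$. Then $\langle g,\hat g_T\rangle\le|c|\sqrt{2n+3}\le|c|\sqrt{3n}$ and $\|\hat g_T\|\ge\sqrt q\,|c|$. Hence
$$\|\hat g_T\|\ge\frac{\sqrt{n/q}}{6\sqrt3}\ge\frac{\sqrt{n/q}}{11}.$$
Finally, (7) gives $u_T-\hat u_T=\hat g_T+v_0-v_T+\gamma_Tr_T$. The last three terms together have norm at most $\sqrt2+1<3$. ∎

## Appendix C. Proof of Lemma 9

**Part 1:** Multiply (3) on the right by $\Sigma$. Since $D_t$ and $E_t$ have $O(1)$ nonzero columns, we can maintain $B_t\Sigma$, $A_t\Sigma$ and $\eta_t^\top\Sigma$ in $O(m)$ operations, as well as $B_t$, $A_t$ and $\eta_t$. This gives $\phi_t^{(0)}$.

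For any stored vector $\xi$, applying (3) to $\xi$ produces $A_1\xi,\dots,A_t\xi$ in $O(t)$ operations. Doing so for $\Sigma\eta_t$ and the columns of $\Sigma B_t^\top$ gives
$$\phi_t^{(1)}=\sum_{s\le t}(A_s\Sigma B_t^\top)^\top(A_s\Sigma\eta_t).$$

**Part 2:** Let $L_i$ be column $i$ of $L$, and stack $\sigma_{t,i}=(B_tL_i,\ \eta_t^\top L_i)$. By (3), $\sigma_{t,i}=M_t\sigma_{t-1,i}+c_{t,i}$, where
$$M_t=\begin{bmatrix}(I-K_tH_t)F_t&0\\z_t^\top S_t^{-1/2}H_tF_t&1\end{bmatrix},\qquad c_{t,i}=\begin{bmatrix}D_t-K_tE_t\\z_t^\top S_t^{-1/2}E_t\end{bmatrix}L_i.$$
The vector $c_{t,i}$ vanishes outside a set $I_t$ of at most $2dh$ indices, read from the relevant rows of $L$. The feature $\phi_t^{(0)}$ is the off-diagonal block of $\Gamma_t=\sum_i\sigma_{t,i}\sigma_{t,i}^\top$, and
$$\Gamma_t=M_t\Big(\Gamma_{t-1}-\sum_{i\in I_t}\sigma_{t-1,i}\sigma_{t-1,i}^\top\Big)M_t^\top+\sum_{i\in I_t}\sigma_{t,i}\sigma_{t,i}^\top.$$

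For each $i$, store $\sigma_{s,i}$ and the last time $s$ at which $i\in I_s$, initially $s=0$. Also store the product of the matrices $M_s$ over each completed dyadic time interval. Each step completes $O(\log(t+1))$ intervals. Any needed $\sigma_{t-1,i}$ is recovered by applying $O(\log(t+1))$ stored products. This gives the stated cost.

The bottom right entry of $\Gamma_t$ is never needed. Omitting it makes the computation linear in the data.

**Part 3:** Choose a planar separator and generate its variables from their Gaussian marginal, using as many standard normals as it has coordinates. Given the separator, the two parts are independent Gaussians. Their means are linear in the separator, and their information matrices are principal submatrices of $\Sigma^{-1}$.

Recurse on the two parts. Each coordinate depends only on the normals of its own separator and those above it. Their number is $\sum_lO\big(\sqrt{(2/3)^lm}\big)=O(\sqrt m)$. ∎

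## Appendix D. Proof of Theorem 10

**The session:** For $t\le n$, let $x_t=0$ and $y_t=\alpha_t+v_t$ with $\operatorname{Var}v_t=1/\kappa$. At time $n+j$, let $x_{n+j}=\beta_j$, with no measurement. The robot thus compares one side of the grid with odometry, then initializes a coordinate at each keyframe of another side. The information ratio is $\kappa$, and the law of the data $y\in\mathbb R^n$ does not depend on $U$.

**Accuracy forces correlation with $U$:** Put $\theta=\kappa/(1+\kappa)$ and $\bar\alpha=\mathbb E[\alpha\mid y]=\theta y\sim\mathcal N(0,\theta I)$. By (6), the Kalman estimate of $\beta_j$ is $U_j\cdot\bar\alpha$, and $P_{n+j}^*\le1+n/(1+\kappa)$.

Fix $U$ and the seed. Let $c_j\cdot\bar\alpha$ be the $L^2$ projection of the filter's estimate onto the linear functions of $y$. Put $\hat c_j=c_j/|c_j|$ and $X_j=U_j\cdot\hat c_j$. Take $\hat c_j=0$ if $c_j=0$ or if the estimate is not square integrable. Orthogonality gives
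$$P_{n+j}-P_{n+j}^*\ge\theta\min_{s\in\mathbb R}|s\hat c_j-U_j|^2=\theta(n-X_j^2).$$
Whenever the guarantee holds at time $n+j$, the left side is at most $(1-\varepsilon)\theta(n+1+\kappa)$. Then $X_j^2\ge\varepsilon n-(1+\kappa)\ge\varepsilon n/2$. This happens with probability at least $1/2$. Averaging over the seed and a uniform $U$,
$$\mathbb E\sum_jX_j^2\ge\varepsilon n^2/4.\tag{9}$$

**A counting bound:** Let $|c|\le1$ and let $Z$ be standard normal. Using $\cosh x\le e^{x^2/2}$,
$$\mathbb E\,e^{(U_j\cdot c)^2/4}=\mathbb E\,e^{Z\,U_j\cdot c/\sqrt2}\le\mathbb E\,e^{Z^2/4}=\sqrt2.$$
Let $\mathcal C$ be a fixed finite family of $n\times n$ matrices whose rows have norm at most $1$. The rows of $U$ are independent. Bounding a maximum of exponentials by their sum and applying Jensen's inequality gives
$$\mathbb E\max_{c\in\mathcal C}\sum_j(U_j\cdot c_j)^2\le4\ln|\mathcal C|+2n\ln2.\tag{10}$$

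**Storage:** For a fixed seed, the matrix $\hat c$ is determined by the summary, because neither the session nor the law of $y$ depends on $U$. It therefore takes at most $2^{\mathcal S}$ values. By (9) and (10), $\varepsilon n^2/4\le(4\mathcal S+2n)\ln2$, which proves part 1.

**Computation:** Round $\tau$ up to a positive integer and let $W=2n\tau$. We may assume $W\le n^2$, and we pad each program to exactly $W$ instructions. There are at most $(n+W+1)^{2W+n}$ ways to choose the operands and the $n$ outputs, allowing the output zero.

For each choice, the entries $c_{ji}$ are polynomials of degree at most $W$ in the $2W$ coefficients. Consider the $n^2(n+1)$ polynomials
$$c_{ji},\qquad c_{ji}^2-(l/n)^2|c_j|^2\qquad(1\le i,j,l\le n).$$
They have degree at most $2W$, so they take at most $(8en^2(n+1))^{2W}$ sign patterns. A pattern determines every entry of $\hat c$ to within $1/n$, and hence every $X_j$ to within $1$.

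Choose one representative $\hat c$ for each choice of operands and outputs and each realized pattern. This gives a family $\mathcal C$, independent of $U$ and the seed, with $\ln|\mathcal C|=O(W\log n)$ and
$$\sum_jX_j^2\le2n+2\max_{c\in\mathcal C}\sum_j(U_j\cdot c_j)^2.$$
By (9) and (10), $\varepsilon n^2=O(W\log n)$. Thus $\tau=\Omega(n/\log n)$. ∎
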